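\documentclass[onecolumn,twoside]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb E}
\newcommand{\Prb}{\mathbb P}
\newcommand{\cA}{\mathcal A}
\newcommand{\cR}{\mathcal R}
\newcommand{\cS}{\mathcal S}
\newcommand{\cV}{\mathcal V}
\newcommand{\cX}{\mathcal X}
\newcommand{\cY}{\mathcal Y}
\newcommand{\bp}{\mathbf p}
\newcommand{\bs}{\mathbf s}
\newcommand{\CR}{\mathbf{CR}}
\newcommand{\regret}{\mathbf{Regret}}
\newcommand{\avg}{\mathrm{avg}}
\newcommand{\dl}{\mathrm{dl}}
\DeclareMathOperator{\conv}{conv}

\begin{document}

\title{Competitive Channel-Capacity:\\ A Correction and a Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider rateless coding over an unknown member of a finite family of finite-alphabet memoryless channels with positive capacities. Langberg and Sabag (arXiv:2306.07814) gave a single-letter formula for the competitive capacity, the largest fraction of the known-channel rate that one code can guarantee on every member. As stated there, with the decoding time averaged over messages, the theorem is false: for a pair of channels the formula gives $1/2$, while an explicit zero-error code achieves $2/3$. We give a short, self-contained proof that the formula is exact if the decoding time is measured by its expectation for the worst message, or by a deadline met with high probability. The same proof determines the competitive capacity for the average over messages. It is obtained by taking a convex hull in the formula, and is larger by a factor of at most $2$. These characterizations assume that the permitted error probability vanishes subexponentially in the message length, and we show that some such assumption is necessary.
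\end{abstract}

\section{Introduction}
A compound channel is a family $\{W_s\}_{s\in\cS}$ of memoryless channels, one of which is used throughout the transmission without the encoder or decoder being told which~\cite{BBT}. A block code must operate at a rate that every member of the family supports. A rateless code can do better, since its decoder may stop early when the channel is good.

Langberg and Sabag~\cite{LS} proposed to judge a rateless code by its \emph{competitive ratio}. On each channel, the decoding time of the best code designed for that channel is divided by the decoding time of the given code, and the smallest quotient is kept. Their main result, \cite[Theorem~1]{LS}, expresses the optimal asymptotic ratio as an optimization over $|\cS|$ input distributions, used one after another, and over the order in which the channels finish decoding.\footnote{All theorem numbers and comments refer to the arXiv version of \cite{LS}. We have not compared it with the journal text.}

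In this work we look for a simpler proof of that result. The statement has to be repaired first, because with the definitions of \cite{LS} its converse part is false.

\subsection{Our results and related work}
In \cite{LS} the decoding time is averaged over the noise and the message. A code may then favor one channel on half of its messages and another channel on the rest, and this can beat the formula (Section~\ref{sec:examples}). We therefore cannot prove the theorem as printed. We prove the following for every finite family with finite alphabets and positive capacities, when the permitted error vanishes subexponentially.
\begin{itemize}
\item The formula of \cite{LS} holds unchanged for the expected decoding time of the worst message. It also holds for deadlines, the model of static broadcasting, for which \cite{LS} asserts it as well (Theorem~\ref{th:main}(a)).
\item For the average over messages, the correct formula optimizes over the convex hull of the same decoding-time vectors (Theorem~\ref{th:main}(b)). The two formulas differ by a factor of at most $2$, and this constant is sharp (Proposition~\ref{prop:two}).
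\end{itemize}
The corresponding expressions for the regret follow with no further work (Theorem~\ref{th:regret}).

The main simplification is in the converse. The proof in \cite{LS} builds two layers of averaged input distributions and carries two inequalities, with two error sequences, through an induction on the states. A separate exchange argument shows that a greedy decoding order suffices. Lemma~\ref{lem:min} replaces all of this by Jensen's inequality and the choice of a minimal vector. For deadlines, the rest of the converse is the ordinary Fano inequality. For expected times, \cite[Lemma~2]{LS} applies Fano's inequality at the mean of the stopping time, and this is the step that fails. In its place we bound the decoding time of each codeword by Chebyshev's inequality (Lemma~\ref{lem:early}).

\subsubsection{Related work}
The closest work is \cite{LS}, to which the problem and the formula in Theorem~\ref{th:main}(a) are due. Its sequel \cite{LS2} treats arbitrarily varying channels. Input distributions that change with time, and the bilingual speaker behind our examples, come from the static broadcasting of Shulman and Feder \cite{SF,Shulman}. As described in \cite{LS}, those works give a multi-letter region for fixed listening times and a single-letter region for two receivers. Our use of Fano's inequality for deadlines is the standard route to such a region. Mixing two codes message by message, so that their decoding times are averaged, was used by Musy \cite{Musy} for the multiple-access channel. Trillingsgaard, Yang, Durisi and Popovski \cite{TYDP} condition on the codeword in a converse for broadcasting with stop feedback, where the cost is the time of the last receiver.

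Our tools are classical. The direct part uses Shannon's threshold test \cite{Shannon}, as does \cite{LS}, though we test each codeword at only $|\cS|$ fixed times. Lemma~\ref{lem:early} applies Wolfowitz's strong converse argument \cite{Wolfowitz}, in its change-of-measure form (see \cite{PPV}), to codewords grouped by types \cite{CK}. Proposition~\ref{prop:two} adapts the random stretching of schedules used in approximation algorithms \cite{QS,ISZ}.

\section{Model: Competitive analysis for communication}
\label{sec:model}
The channels $W_s(y|x)$, $s\in\cS$, have finite alphabets $\cX$ and $\cY$, and $d=|\cS|$ is finite. Logarithms are to base $2$. For an input distribution $p$, let $pW_s$ be the output distribution and $I_s(p)$ the mutual information. The function $I_s$ is continuous and concave. Put $C_s=\max_pI_s(p)$ and $T_s^*=1/C_s$. We assume $C_s>0$ for all $s$, as is implicit in \cite{LS}. The uniform distribution then has positive mutual information on every channel. Inequalities between vectors are coordinatewise.

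\subsection{Code}
The message $M$ is uniform on $[2^k]$. A rateless code assigns to each message $m$ a codeword $x(m)\in\cX^\infty$. Its decoder consists of a stopping time $\tau\ge1$ of the output sequence and an estimate $\hat M$ determined by $Y^\tau$. There is no feedback. Write $\Prb_s$ and $\E_s$ for probability and expectation on channel $s$. The error probability is $P_e=\max_s\Prb_s(\hat M\ne M)$, where never stopping counts as an error.

For a permitted error $\epsilon$, we consider three measures of the decoding time on channel $s$:
\begin{align*}
\tau_s^{\avg}=\E_s[\tau],\qquad
\tau_s^{\max}=\max_m\E_s[\tau\mid M=m],\qquad
\tau_s^{\dl}=\inf\{n:\Prb_s(\tau>n)\le\epsilon\}.
\end{align*}
We call them the \emph{average time}, the \emph{worst-message time} and the \emph{deadline}. The definitions of \cite{LS} use the first.

\begin{definition}
Fix one of the three measures and denote it by $\tau_s$. Let $\tau_s^*(k,\epsilon)$ be the infimum of $\tau_s$ over $k$-bit codes that have error at most $\epsilon$ on the single channel $W_s$. The competitive ratio and the regret are
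\begin{align*}
\CR(k,\epsilon)=\sup\min_{s}\frac{\tau_s^*(k,\epsilon)}{\tau_s},\qquad
\regret(k,\epsilon)=\inf\max_s\left(\frac{k}{\tau_s^*(k,\epsilon)}-\frac{k}{\tau_s}\right),
\end{align*}
where the supremum and infimum are over $k$-bit codes with $P_e\le\epsilon$.
\end{definition}

We let $k\to\infty$ with positive errors $\epsilon_k$ satisfying
\begin{align}\label{eq:eps}
\epsilon_k\to0,\qquad \log(1/\epsilon_k)=o(k).
\end{align}
Definition~3 of \cite{LS} allows every $\epsilon_k\to0$. The converse there, however, uses $\tau_s^*(k,\epsilon_k)\le(1+o(1))kT_s^*$, which it obtains from a code with error $1/\sqrt k$. Condition \eqref{eq:eps} covers that range and more, and Section~\ref{sec:examples} shows that its second half cannot simply be dropped.

\section{Main results}
\label{sec:main}
We first recall the decoding times of \cite{LS} and then state the results in terms of them.

\subsection{The competitive capacity and optimal regret}
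Let $\bp=(p_1,\dots,p_d)$ be input distributions and $\bs=(s_1,\dots,s_d)$ an ordering of $\cS$. Measure time and information in units of $k$. In phase $i$ the encoder uses $p_i$ until channel $s_i$ has gathered one unit of information. The length and the end of this phase are
\begin{align}\label{eq:delta}
\Delta_i=\frac{\{1-\sum_{j<i}\Delta_jI_{s_i}(p_j)\}_+}{I_{s_i}(p_i)},\qquad
T_i^{(\bp,\bs)}=\sum_{j\le i}\Delta_j .
\end{align}
Here $\Delta_i=0$ when the numerator vanishes. Pairs in which a positive numerator is divided by zero have an infinite decoding time and are discarded. Every other pair satisfies
\begin{align}\label{eq:unit}
\sum_{j\le i}\Delta_jI_{s_i}(p_j)\ge1,\qquad i\in[d].
\end{align}
Let $\cV$ be the set of vectors $t=(t_s)_{s\in\cS}$ given by $t_{s_i}=T_i^{(\bp,\bs)}$ for such pairs. By \eqref{eq:unit}, $t_s\ge T_s^*$ on $\cV$ and on its convex hull. Define
\begin{align}\label{eq:F}
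F=\max_{\bp,\bs}\min_{i\in[d]}\frac{T^*_{s_i}}{T_i^{(\bp,\bs)}}=\max_{t\in\cV}\min_s\frac{T_s^*}{t_s},
\qquad
\overline F=\sup_{t\in\conv\cV}\min_s\frac{T_s^*}{t_s}.
\end{align}
The number $F$ is the expression in \cite[Theorem~1]{LS}. The expression $\overline F$ is also single-letter, since by Carath\'eodory's theorem it suffices to combine $d+1$ vectors of $\cV$.

\begin{theorem}[Competitive channel capacity]\label{th:main}
Consider a finite family of finite-alphabet memoryless channels with positive capacities, and let $\epsilon_k$ satisfy \eqref{eq:eps}.
\begin{enumerate}
\item[(a)] For the worst-message time and for the deadline, $\lim_{k\to\infty}\CR(k,\epsilon_k)=F$.
\item[(b)] For the average time, $\lim_{k\to\infty}\CR(k,\epsilon_k)=\overline F$.
\end{enumerate}
\end{theorem}

To treat the three measures together, put $\cR=\conv\cV$ for the average time and $\cR=\cV$ for the other two.

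\begin{theorem}[Optimal regret]\label{th:regret}
Under the assumptions of Theorem~\ref{th:main}, for each of the three measures,
\begin{align*}
\lim_{k\to\infty}\regret(k,\epsilon_k)=\inf_{t\in\cR}\max_s\left(\frac1{T_s^*}-\frac1{t_s}\right).
\end{align*}
\end{theorem}
Both theorems are proved in Sections~\ref{sec:ach} and~\ref{sec:con}.

\subsection{Connecting the two formulas}
For the average time, $F$ remains a lower bound and is never far from the truth. The following is proved in the Appendix and is not needed for the theorems.

\begin{proposition}\label{prop:two}
Every family as in Theorem~\ref{th:main} satisfies $F\le\overline F\le2F$. No constant smaller than $2$ works for all families.
\end{proposition}

\section{Examples}\label{sec:examples}
We give two examples, one for each way in which Theorem~\ref{th:main} departs from \cite{LS}. Both use the following bound, obtained by adding the first $i$ inequalities in \eqref{eq:unit}:
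\begin{align}\label{eq:sum}
T_i^{(\bp,\bs)}\ge i/J,\qquad\text{where } J=\max_p\sum_sI_s(p).
\end{align}

\noindent
{\bf $\bullet$ A multilingual speaker:}
Let $\cS=[d]$ and $\cX=\cY=[d]\times\{0,1\}$. The input $(\sigma,b)$ is the bit $b$ spoken in language $\sigma$. Channel $s$ outputs $(s,b)$ if $\sigma=s$. Otherwise it outputs $(s,b')$ with $b'$ a fresh uniform bit. The output entropy is at most $1$, and its conditional entropy given the input is $p(\sigma\ne s)$. Hence $I_s(p)\le p(\sigma=s)$, and $C_s=J=1$. By \eqref{eq:sum} we have $T_i^{(\bp,\bs)}\ge i$, with equality when the languages are spoken in turn with uniform bits. Thus $F=1/d$.

Take $d=2$, so that $F=1/2$, and consider the following code. The encoder sends the first message bit once in each language. If that bit is $0$, it sends the other $k-1$ bits in language $1$ and then again in language $2$. If it is $1$, it uses the opposite order. The decoder reads $s$ and the first bit from its first two outputs, and then waits for the copy in its own language. It never errs, and on either channel
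\begin{align*}
\tau_s^{\avg}=2+\tfrac12(k-1)+\tfrac12\cdot2(k-1)=\frac{3k+1}{2}.
\end{align*}
On a known channel the output takes two values, so any decoder can name at most $2^n$ messages by time $n$. Therefore $\Prb_s(\tau\le n)\le\epsilon_k+2^{n-k}$, and $n=k-\lceil\sqrt k\rceil$ gives $\tau_s^*(k,\epsilon_k)\ge(1-o(1))k$. For the average time and \emph{every} sequence $\epsilon_k\to0$, it follows that
\begin{align*}
\liminf_{k\to\infty}\CR(k,\epsilon_k)\ge\frac23>\frac12=F .
\end{align*}
This disproves \cite[Theorem~1]{LS} as stated.

The same code contradicts \cite[Lemma~2]{LS}, by which the equivocation at the mean decoding time should be $o(k)$. For odd $k$ and $n=(3k+1)/2$ we have $H(M|Y^n)=(k-1)/4$. The proof of that lemma uses the identity $\Prb(M\ne\hat M_\tau)=\sum_n\Prb(\tau=n)\Prb(M\ne\hat M_n)$, where $\hat M_n$ is the estimate at time $n$. Its last factor should be conditioned on $\tau=n$.

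For general $d$, \eqref{eq:sum} gives $\sum_st_s\ge d(d+1)/2$ on $\conv\cV$. Averaging the $d$ cyclic orders makes every coordinate equal to $(d+1)/2$. Hence
\begin{align}\label{eq:gap}
F=\frac1d,\qquad\overline F=\frac2{d+1}.
\end{align}

\noindent
{\bf $\bullet$ A bilingual speaker who may not err:}
Let $q=2^{12}$, $\cS=[2]$, $\cX=\{*\}\cup([2]\times[q])$ and $\cY=\{*\}\cup[q]$. Both channels map $*$ to $*$. On input $(s,b)$, channel $s$ outputs $b$ with probability $1/2$ and a uniform element of $[q]$ otherwise. On inputs in the other language its output is uniform on $[q]$. The symmetric channel formed by the inputs $(s,b)$ has capacity $c\ge\frac12\log q-1=5$. We have $C_s\ge c$, and conditioning on whether the input is $*$ gives $I_s(p)\le1+c\,p(\sigma=s)$. So $J\le c+2$, and $t_1+t_2\ge3/(c+2)$ on $\conv\cV$. Consequently
\begin{align*}
F\le\overline F\le\frac{2(c+2)}{3c}\le\frac{14}{15}.
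\end{align*}

Now take $\epsilon_k=0$. Input strings with the same pattern of $*$'s have the same possible outputs. A zero-error decoder therefore cannot stop before the pattern singles out the message, even on a known channel. The shortest such patterns form a binary prefix code, whose mean length is at least $k$. On the other hand, $*$ and any one other letter convey $k$ bits in $k$ uses on both channels. Thus $\CR(k,0)=1$ for all three measures, and neither formula holds for unrestricted $\epsilon_k\to0$.

\section{Proof of Theorem~\ref{th:main}: Achievability}\label{sec:ach}
One random code serves all three measures.

\begin{theorem}\label{th:ach}
Fix a measure, $t\in\cR$ and $\delta>0$, and let $\epsilon_k$ satisfy \eqref{eq:eps}. For all large $k$ there is a $k$-bit code with $P_e\le\epsilon_k$ and $\tau_s\le(1+3\delta)kt_s$ for all $s$.
\end{theorem}

\begin{IEEEproof}
Write $t=\sum_{a=1}^r\lambda_at^a$ as a convex combination of vectors $t^a\in\cV$, with $r=1$ if $\cR=\cV$. We call $a$ a \emph{label}. Implied constants do not depend on $k$.

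\textbf{Encoding:}
For a label $a$, let $(\bp,\bs)$ be a pair defining $t^a$. Form a sequence of input distributions $\pi_1^a,\pi_2^a,\dots$ whose $j$th phase repeats $p_j$ exactly $\lceil(1+2\delta)k\Delta_j\rceil$ times, and continue arbitrarily after phase $d$. For $s=s_j$, let $n_s^a$ be the time at which phase $j$ ends. By \eqref{eq:delta} and \eqref{eq:unit},
\begin{align}\label{eq:phases}
n_s^a\le(1+2\delta)kt_s^a+d,\qquad \sum_{i\le n_s^a}I_s(\pi_i^a)\ge(1+2\delta)k .
\end{align}
For each label $a$, draw $2^{k+1}$ words $w$ with letters $w_i\sim\pi_i^a$, all independently. The codewords will be selected from this pool.

\textbf{Decoding:}
A word $w$ with label $a$ \emph{passes test $s$}, at time $n_s^a$, if
\begin{align}\label{eq:test}
\prod_{i\le n_s^a}W_s(y_i|w_i)>2^{(1+\delta)k}\prod_{i\le n_s^a}(\pi_i^aW_s)(y_i).
\end{align}
The decoder stops as soon as some codeword passes some test, and outputs its message. If none has passed by time $N=\max_{a,s}n_s^a=O(k)$, it stops and guesses.

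\textbf{Analysis:}
Suppose that a word $w$ of the pool is sent over channel $s$. In its own test $s$, the logarithm of the ratio of the two products is a sum of $O(k)$ independent terms. Their values lie in a finite set that does not depend on $k$, and the sum has mean at least $(1+2\delta)k$ by \eqref{eq:phases}. By Hoeffding's inequality,\footnote{A sum of $n$ independent variables, each confined to an interval of length $h$, is at least $z>0$ below its mean with probability at most $\exp(-2z^2/(nh^2))$ \cite{Hoeffding}.} $w$ fails this test with probability $2^{-\Omega(k)}$.

Any other word is independent of the output. For a fixed output and any of that word's tests, the left product in \eqref{eq:test} has expectation equal to the right product. By Markov's inequality, the word passes that test with probability at most $2^{-(1+\delta)k}$.

Given the pool, let $e(w)$ be the sum over $s$ of the probability that, when $w$ is sent over channel $s$, either $w$ fails test $s$ or another word of the pool passes a test. We have shown that
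\begin{align*}
\E[e(w)]\le\theta:=d\left(2^{-\Omega(k)}+dr2^{k+1}2^{-(1+\delta)k}\right)=2^{-\Omega(k)}.
\end{align*}
Fix a pool with $\sum_we(w)\le r2^{k+1}\theta$. At most $2^k$ of its words have $e(w)>2r\theta$, so deleting them leaves at least $2^k$ words of each label. From the remaining words select $2^k$ codewords, so that the number with label $a$ is within $1$ of $\lambda_a2^k$.

On channel $s$, each message $m$ with label $a$ is now decoded correctly by time $n_s^a$, except with probability $2r\theta$. By \eqref{eq:eps}, $2r\theta\le\epsilon_k$ for large $k$. Moreover,
\begin{align*}
\E_s[\tau\mid M=m]\le n_s^a+2r\theta N\le(1+2\delta)kt_s^a+O(1).
\end{align*}
Averaging over $m$ gives the bound on $\tau_s^{\avg}$. If $r=1$, the same inequality bounds $\tau_s^{\max}$, and $\tau_s^{\dl}\le n_s^1$.
\end{IEEEproof}

\section{Proof of Theorem~\ref{th:main}: Converse}\label{sec:con}
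The converse needs no assumption on how fast the error vanishes.

\begin{theorem}\label{th:con}
Fix a measure and let $\epsilon_k\to0$. There is a sequence $\gamma_k\to0$ such that, for large $k$, every $k$-bit code with $P_e\le\epsilon_k$ has a vector $t\in\cR$ with $\tau_s\ge(1-\gamma_k)kt_s$ for all $s$.
\end{theorem}

We do not try to read a pair $(\bp,\bs)$ off the code. It is easier to let the input distribution vary freely in time.

\begin{definition}
A \emph{schedule} is a measurable map $\pi$ from $[0,\infty)$ to the input distributions. It \emph{serves} $t\in[0,\infty)^{\cS}$ if
\begin{align*}
\int_0^{t_s}I_s(\pi(u))\,du\ge1\qquad\text{for all }s\in\cS .
\end{align*}
Let $\cA$ be the set of vectors served by some schedule.
\end{definition}

By \eqref{eq:unit}, $\cV\subseteq\cA$. The first lemma below says that general schedules gain nothing. The second attaches a vector of $\cV$ to each codeword. Both are proved at the end of the section.

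\begin{lemma}\label{lem:min}
The set $\cA$ is closed, and for every $t'\in\cA$ there is $t\in\cV$ with $t\le t'$.
\end{lemma}

\begin{lemma}\label{lem:early}
There is a positive sequence $\eta_k\to0$, depending only on the channel family, with the following property. For large $k$, every $k$-bit code has vectors $t(m)\in\cV$, $m\in[2^k]$, such that
\begin{align*}
\Prb_s\big(\tau\le(1-\eta_k)k\,t_s(M)\big)\le P_e+\eta_k\qquad\text{for all }s\in\cS .
\end{align*}
\end{lemma}

\begin{IEEEproof}[Proof of Theorem~\ref{th:con}]
\emph{Deadlines.} Let $\pi_i$ be the distribution of the $i$th letter of $x(M)$. If $n=\tau_s^{\dl}$ is finite, then on channel $s$ the message can be estimated from $Y^n$ with error at most $2\epsilon_k$. Fano's inequality and memorylessness give
\begin{align*}
\kappa:=(1-2\epsilon_k)k-1\le I(M;Y^n)\le\sum_{i\le n}I_s(\pi_i).
\end{align*}
Use $\pi_1,\pi_2,\dots$ for time $1/\kappa$ each, up to the largest finite deadline, and the uniform distribution afterwards. This schedule serves a vector that is at most $(\tau_s^{\dl}/\kappa)_s$. Lemma~\ref{lem:min} completes this case.

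\emph{Expected times.} With $t(m)$ from Lemma~\ref{lem:early}, let
\begin{align*}
f(m)=\sum_s\Prb_s\big(\tau\le(1-\eta_k)kt_s(m)\mid M=m\big),\qquad \beta=\sqrt{d(\epsilon_k+\eta_k)} .
\end{align*}
Then $\E[f(M)]\le\beta^2$, so the set $G=\{m:f(m)\le\beta\}$ contains at least a fraction $1-\beta$ of the messages. For $m\in G$ and all $s$,
\begin{align*}
\E_s[\tau\mid M=m]\ge(1-\beta)(1-\eta_k)k\,t_s(m).
\end{align*}
As $\beta\to0$, any one $m\in G$ proves the claim for $\tau_s^{\max}$. Summing over $G$ gives $\tau_s^{\avg}\ge(1-\beta)^2(1-\eta_k)kt_s$, where $t=|G|^{-1}\sum_{m\in G}t(m)\in\conv\cV$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorems~\ref{th:main} and~\ref{th:regret}]
For the family consisting of $W_s$ alone, the least element of $\cR$ is $T_s^*$. Theorems~\ref{th:ach} and~\ref{th:con} thus give $\tau_s^*(k,\epsilon_k)/k\to T_s^*$ for each measure. Applying them to the whole family and letting $\delta\to0$ gives
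\begin{align*}
\CR(k,\epsilon_k)\to\sup_{t\in\cR}\min_s\frac{T_s^*}{t_s},\qquad
\regret(k,\epsilon_k)\to\inf_{t\in\cR}\max_s\left(\frac1{T_s^*}-\frac1{t_s}\right).
\end{align*}
The error terms are uniform in $t$ because $t_s\ge T_s^*$. Finally, $\min_sT_s^*/t_s$ is continuous on the closed set $\cA$ and tends to zero at infinity. It has a maximum on $\cA$, which by Lemma~\ref{lem:min} is attained in $\cV$. This justifies writing a maximum in \eqref{eq:F}.
\end{IEEEproof}

It remains to prove the two lemmas.

\begin{IEEEproof}[Proof of Lemma~\ref{lem:min}]
Let $\pi$ serve $t$. Order the states so that $t_{s_1}\le\dots\le t_{s_d}$, put $t_{s_0}=0$, and let $g_j=t_{s_j}-t_{s_{j-1}}$. Let $p_j$ be the average of $\pi$ over $[t_{s_{j-1}},t_{s_j}]$, chosen arbitrarily if $g_j=0$. By Jensen's inequality,
\begin{align}\label{eq:jensen}
g_i\ge0\quad\text{and}\quad\sum_{j\le i}g_jI_{s_i}(p_j)\ge1,\qquad i\in[d].
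\end{align}
Conversely, \eqref{eq:jensen} says that $t$ is served by the \emph{step schedule} that uses each $p_j$ in turn for time $g_j$. So $\cA$ consists of the vectors satisfying \eqref{eq:jensen} for some $(\bp,\bs)$. These conditions are closed and the pairs form a compact set, so $\cA$ is closed.

Given $t'\in\cA$, choose $t$ minimizing $\sum_st_s$ on the compact set $\{t\in\cA:t\le t'\}$, and take a step schedule for $t$ as above. Under this schedule, $t_s$ is the \emph{first} time at which the integral of $I_s$ reaches $1$. Otherwise the same schedule would serve a vector with $t_s$ lowered and the other coordinates unchanged. Hence each sum in \eqref{eq:jensen} equals $1$, and $I_{s_i}(p_i)>0$ whenever $g_i>0$. This says that the $g_i$ obey the recursion \eqref{eq:delta}, so $t\in\cV$.
\end{IEEEproof}

In the pair just found, each phase ends as soon as one of the remaining channels has gathered its unit of information. This is the greedy order of \cite[Corollary~2]{LS}, so all our formulas may be restricted to greedy orders.

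\begin{IEEEproof}[Proof of Lemma~\ref{lem:early}]
Let $\ell=\lceil k^{3/4}\rceil$, $L=\lceil k^{1/2}\rceil$ and $K=k-2\ell$. Cut the first $L\ell$ letters of $x(m)$ into $L$ blocks of length $\ell$. The \emph{profile} of $m$ is the list $P_1,\dots,P_L$ of the empirical distributions of these blocks. There are at most $(\ell+1)^{|\cX|L}=2^{o(\ell)}$ profiles. Let $b_s$ be the largest $b\in\{0,\dots,L\}$ with
\begin{align}\label{eq:budget}
\ell\sum_{j\le b}I_s(P_j)\le K,
\end{align}
and put $n_s=n_s(m)=\ell b_s$. These numbers depend on $m$ only through its profile.

\emph{The vector $t(m)$.} Consider the schedule that uses $P_1,\dots,P_L$ for time $\ell/K$ each and then the uniform distribution $U$. It serves the vector
\begin{align*}
t'_s=\begin{cases}(n_s+\ell)/K,& b_s<L,\\ n_s/K+1/I_s(U),& b_s=L.\end{cases}
\end{align*}
In the first case $n_s+\ell>K/C_s$, and in the second $n_s\ge k^{5/4}$. In both cases $n_s=(1-o(1))kt'_s$, uniformly over profiles. By Lemma~\ref{lem:min}, choose $t(m)\in\cV$ with $t(m)\le t'$. It now suffices to show that $\Prb_s(\tau\le n_s(M),\ \hat M=M)\to0$, uniformly over codes.

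\emph{Early decisions are rarely correct.} Fix $s$ and a profile, and write $n=n_s$. Let $Q$ be the product distribution on $\cY^n$ whose coordinates in block $j$ have distribution $P_jW_s$. When a message $m$ with this profile is sent over channel $s$,
\begin{align*}
Z=\log\frac{W_s^n(Y^n|x^n(m))}{Q(Y^n)}
\end{align*}
is a sum of $n$ independent terms. Block $j$ has empirical distribution $P_j$, so it contributes exactly $\ell I_s(P_j)$ to the mean. By \eqref{eq:budget}, the mean is at most $k-2\ell$. With $X\sim P_j$ and $Y$ its output, the block contributes to the variance at most
\begin{align*}
\ell\,\E\left[\log^2\frac{W_s(Y|X)}{(P_jW_s)(Y)}\right]
\le\ell\,\E\left[\log^2W_s(Y|X)+\log^2(P_jW_s)(Y)\right]\le3|\cY|\ell .
\end{align*}
Here we used that the two logarithms have the same sign and that $z\log^2z\le3/2$ on $[0,1]$. Chebyshev's inequality shows that $Z>k-\ell$ has probability at most $3|\cY|L/\ell$.

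Let $B_m\subseteq\cY^n$ be the set of outputs on which the decoder stops by time $n$ and declares $m$. Splitting $B_m$ according to whether $Z>k-\ell$ gives
\begin{align*}
\Prb_s(\tau\le n,\ \hat M=m\mid M=m)\le 3|\cY|L/\ell+2^{k-\ell}Q(B_m).
\end{align*}
Within a profile the sets $B_m$ are disjoint, so their $Q$-probabilities add up to at most $1$. Averaging over all $2^k$ messages, we obtain
\begin{align*}
\Prb_s\big(\tau\le n_s(M),\ \hat M=M\big)\le3|\cY|L/\ell+(\ell+1)^{|\cX|L}\,2^{-\ell},
\end{align*}
which tends to zero and does not depend on the code.
\end{IEEEproof}

\section{Conclusions}
Asymptotically, almost every codeword of a reliable rateless code is limited by a single decoding-time vector of the form introduced by Langberg and Sabag. For finite families and subexponentially vanishing error, their formula is therefore exact for worst-message times and deadlines, while averaging over messages leads to the convex hull. We have not determined the competitive ratio when the error must vanish exponentially or faster. In that regime the known-channel decoding time need not be governed by capacity.

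\appendix[Proof of Proposition~\ref{prop:two}]
\begin{IEEEproof}
Since $\cV\subseteq\conv\cV$, we have $F\le\overline F$. Let $t=\sum_a\lambda_at^a$ be a convex combination of vectors in $\cV$, and let the schedule $\pi^a$ serve $t^a$. Mix slowed-down copies of these schedules by setting
\begin{align*}
\pi(u)=\sum_a\lambda_a\int_0^12v\,\pi^a(vu)\,dv .
\end{align*}
Jensen's inequality and the substitution $z=vu$ give
\begin{align*}
\int_0^{2t_s}I_s(\pi(u))\,du
\ge2\sum_a\lambda_a\int_0^1\int_0^{2vt_s}I_s(\pi^a(z))\,dz\,dv
\ge2\sum_a\lambda_a\left(1-\frac{t_s^a}{2t_s}\right)=1,
\end{align*}
because the inner integral is nonnegative, and is at least $1$ when $v\ge t_s^a/(2t_s)$. Thus $2t\in\cA$, and Lemma~\ref{lem:min} gives $F\ge\min_sT_s^*/(2t_s)$. Taking the supremum over $t$ yields $\overline F\le2F$. By \eqref{eq:gap}, the multilingual speaker has $\overline F/F=2d/(d+1)$, which tends to $2$.
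\end{IEEEproof}

\end{document}
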